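\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xo}{x^{\circ}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{On distributed convex optimization without Slater's condition:
least-norm solutions at a near-optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that minimize a sum of private convex
functions subject to private inequality constraints, equality
constraints and constraint sets. Zhu and Mart\'{\i}nez treated two
special cases of this problem under Slater's condition and balanced
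communication. We give a distributed subgradient algorithm for the
whole problem over changing, unbalanced directed graphs. It relaxes the
constraints by two tolerances: the smaller one fixes a target value,
and the larger one makes this value attainable near the optimal
solutions. With no constraint qualification, the objective excess and
the constraint violation after $k$ steps are $O(\omega(k)/\sqrt{k})$,
where $\omega$ diverges as slowly as desired. With the same tuning, all
agents converge to the optimal solution of least norm whenever the
value function satisfies a growth condition. This condition follows
from the usual regularity hypotheses, and it holds for every
semialgebraic problem, however degenerate. For data definable in any
o-minimal structure, a logarithmic choice of $\omega$ still yields
convergence to a common optimal solution that does not depend on the
network.
\end{abstract}

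\section{Introduction}\label{sec:intro}

Many estimation, allocation and control tasks require a group of agents
to settle on one decision, although each agent knows only its own costs
and restrictions. Restrictions that are chosen independently may be
barely compatible. The feasible set then has no interior, and Lagrange
multipliers need not exist. No single agent can detect this situation,
so an algorithm should work without excluding it.

This paper concerns the minimization of a sum of local convex functions
under local inequality, equality and set constraints. We ask for two
guarantees at once. The residuals should decrease about as fast as
subgradient methods allow, and the decisions themselves should converge
to a single optimal solution. When there are several solutions, the
first guarantee does not imply the second.

\emph{Literature Review.} Consensus and subgradient steps were combined
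in~\cite{NO09}, and local projections were added in~\cite{NOP10}. Zhu
and Mart\'{\i}nez~\cite{ZM} posed the problem with inequality, equality
and set constraints. Their main results (Theorems~3.2 and~4.2 of the
arXiv version) cover the case without equality constraints and the case
of identical sets. Both assume Slater's condition, doubly stochastic
weights and constraint functions known to all agents. Neither gives a
rate.

Later work relaxes the assumptions on the network and on what the agents
know, but generally keeps a regularity hypothesis. For different local
sets, rates of order $\ln k/\sqrt{k}$ are obtained in~\cite{MA19} under
constraint regularity and in~\cite{RMNP21} under an interior-point
condition. Private inequalities and sets over unbalanced changing graphs
are handled in~\cite{LYWZ22} under Slater's condition. The theorem
of~\cite{XYTSW18} lists no constraint qualification. However, its
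descent estimate (Lemma~7 of the arXiv version, whose proof is omitted)
gains a multiple of the squared distance to the feasible set at every
step, which is a linear error bound property. The penalty method
of~\cite{TZWA19} reaches the optimal value under assumptions on the
gradients. Optimal complexities for unconstrained nonsmooth problems
over changing networks are found in~\cite{KBGF24}.

For a single agent, Polyak's switching method~\cite{Polyak67,Nesterov04}
makes the objective excess and the violation $O(1/\sqrt{k})$ without
multipliers. The closest work to ours in structure is~\cite{ZCXZ24},
which solves a bilevel problem by estimating the lower optimal value and
then imposing it as a constraint. There the lower problem is posed over
a set with an available projection, so its value can be estimated from
above. In our setting the iterates are infeasible, and the estimate may
fall below the optimal value by far more than the tolerance. The
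classical way to select a solution is Tikhonov regularization; see,
e.g.,~\cite{Cabot05}. Without multipliers, its weight must dominate an
unknown effect of the constraint violation, and no fixed power law does
so on all semialgebraic problems (Section~\ref{sec:ex1}).

\emph{Statement of Contributions.} We introduce the distributed
two-tolerance subgradient algorithm (DTTS, for short).
Theorem~\ref{thm:main} improves on the main results of~\cite{ZM} in four
ways.
\begin{enumerate}
\item Equality constraints and different local sets are allowed
together, all constraints may be private, and the weights need only be
column stochastic.
\item Slater's condition is replaced by a growth condition on the value
function. It is implied by the hypotheses of Theorem~4.2 in~\cite{ZM},
and it holds automatically for semialgebraic data. Convergence to a
point also holds for all o-minimal data.
\item Under the growth condition, the limit is the optimal solution of
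least norm.
\item The residuals are $O(\omega(k)/\sqrt{k})$ with no constraint
qualification. With one subgradient per agent and time step, this is
optimal up to the slowly diverging factor $\omega$.
\end{enumerate}
The main point is that a single tuning gives all of these. To our
knowledge, least-norm selection at a near-optimal rate on all
semialgebraic convex problems is new even for one agent.

Several ingredients are borrowed: switching between objective and
constraint steps~\cite{Polyak67}, dual averaging~\cite{Nesterov09},
push-sum~\cite{KDG03,TLR12,NOl15}, and dynamic average
consensus~\cite{ZM10}. The use of tame geometry to prove that a path of
approximate solutions converges comes from work on central
paths~\cite{GP02,HKR02}. The new ingredient is the use of two separated
tolerances (Lemma~\ref{lem:key}).

\section{Problem formulation and assumptions}

\subsection{Problem formulation}

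Let $V:=\{1,\dots,N\}$. Agent $i\in V$ holds a convex function
$f^{[i]}:\real^n\to\real$, a map $g^{[i]}:\real^n\to\real^{m_i}$ with
convex components, an affine map $h^{[i]}:\real^n\to\real^{\nu_i}$, and
a closed convex set $X^{[i]}\subseteq\real^n$. The agents wish to solve
\begin{align}
\min_{x\in\real^n} f(x):=\sum_{i=1}^N f^{[i]}(x),\quad {\rm s.t.}\quad
g^{[i]}(x)\leq0,\quad h^{[i]}(x)=0,\quad x\in X^{[i]},\quad i\in V.
\label{eq:P}
\end{align}
We write $p^*$ for the optimal value, $X^*$ for the optimal set, and
$X:=\cap_{i\in V}X^{[i]}$.

\begin{assumption}[Solvability]\label{asm:solv}
The agents know a number $R>0$ such that $X^*$ meets the ball
$Z:=\{x\in\real^n \mid \|x\|\leq R\}$.
\end{assumption}

Thus the point $\xo$ of least norm in $X^*$ belongs to $Z$.

\begin{remark}
If the problem is feasible and the $X^{[i]}$ are compact, as
in~\cite{ZM}, then max-consensus on local bounds produces a common $R$
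in finite time. This is enough, because the algorithm below restarts at
every stage.
\end{remark}

\subsection{Network model}

Time is discrete and the agents are synchronous. At time $k\geq0$,
agent $i$ receives from agent $j$ if the weight $a^i_j(k)\geq0$ is
positive. Let $A(k):=[a^i_j(k)]$, with row index $i$, and
$E(k):=\{(j,i)\mid j\neq i,\ a^i_j(k)>0\}$.

\begin{assumption}[Non-degeneracy]\label{asm:nd}
For some $\underline a>0$, all diagonal entries and all positive entries
of every $A(k)$ are at least $\underline a$.
\end{assumption}

\begin{assumption}[Column Stochasticity]\label{asm:col}
Every column of every $A(k)$ sums to one.
\end{assumption}

\begin{assumption}[Periodic Strong Connectivity]\label{asm:conn}
For some integer $B\geq1$, the union of any $B$ consecutive edge sets
$E(k)$ is strongly connected on $V$.
\end{assumption}

No condition is placed on the row sums. The agents do not need to know
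$B$ or $\underline a$, and they use $N$ only to report the optimal
value.

\subsection{Notions and notation}

The norm is Euclidean, $P_C$ is the projection onto a closed convex set
$C$, and $\DD F(x)$ is an arbitrary subgradient of $F$ at $x$. The local
and global \emph{constraint violations} are the non-negative convex
functions
\begin{align*}
c^{[i]}(x):=\max\Big\{\dist(x,X^{[i]}),\ \max_l g^{[i]}_l(x),\
\max_l|h^{[i]}_l(x)|\Big\},\qquad c(x):=\max_{i\in V}c^{[i]}(x).
\end{align*}
A point is feasible exactly when $c(x)=0$. Agent $i$ obtains
$\DD c^{[i]}(x)$ from any term that attains the maximum; for the
distance term, this takes one projection onto $X^{[i]}$. We fix
$L\geq\max\{1,R\}$ that bounds the norms of all subgradients of the
$f^{[i]}$ and $c^{[i]}$ on the compact set $Z$. These functions are then
$L$-Lipschitz on $Z$. The algorithm does not use $L$.

An \emph{o-minimal structure}~\cite{DM96} is a family of subsets of the
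spaces $\real^d$, called definable sets. It contains the semialgebraic
sets, it is closed under Boolean operations, products and coordinate
projections, and its subsets of $\real$ are finite unions of points and
intervals. A map is definable if its graph is. The structure is
\emph{polynomially bounded} if each definable function $\real\to\real$
grows at most polynomially at $+\infty$.

\begin{definition}[Definable problem]
Problem~\eqref{eq:P} is definable in a given structure if the sets
$X^{[i]}$ and the restrictions of the $f^{[i]}$ and $g^{[i]}$ to $Z$
are.
\end{definition}

The semialgebraic sets form a polynomially bounded structure, which
covers linear, second-order cone and semidefinite programs. The globally
subanalytic sets form another one, which also covers functions that are
real analytic near $Z$. The entropy function and the exponential cone
are definable in an o-minimal structure that is not polynomially
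bounded.

\section{The general problem without constraint qualification}

We first examine how relaxing the constraints affects the optimal value.
We then state the algorithm and its convergence properties.

\subsection{Preliminaries}

\subsubsection{The gain from relaxing the constraints}

For $s\geq0$, define
\begin{align*}
p(s)&:=\min\{f(x)\mid x\in Z,\ c(x)\leq s\},\qquad
\Gamma(s):=p^*-p(s),\\
\Delta(s)&:=\max\{\dist(x,X^*\cap Z)\mid x\in Z,\ c(x)\leq s,\
f(x)\leq p^*+Ns\},
\end{align*}
and let $\bar x_s$ be a point that attains $p(s)$. We call $\Gamma$ the
\emph{relaxation gain}.

\begin{lemma}[Basic properties of the gain]\label{lem:gain}
The function $\Gamma$ is concave and non-decreasing, with
$\Gamma(0)=0$. Both $\Gamma(s)$ and $\Delta(s)$ tend to zero as
$s\downarrow0$.
\end{lemma}

\begin{IEEEproof}
We have $p(0)=p^*$, and $p$ is non-increasing. It is convex because $f$,
$c$ and $Z$ are. Let $s_j\downarrow0$ and let $x_j$ attain
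$\Delta(s_j)$. Every cluster point of $\{x_j\}\subset Z$ is feasible and
has value at most $p^*$, so it lies in $X^*\cap Z$. Hence
$\Delta(s_j)\to0$. Finally,
$\Gamma(s)\leq NL\dist(\bar x_s,X^*\cap Z)\leq NL\Delta(s)$.
\end{IEEEproof}

\begin{definition}[Growth condition]\label{def:growth}
Problem~\eqref{eq:P} satisfies the growth condition if there are $q>1$
and $s_0>0$ such that $\Gamma(qs)\geq2\Gamma(s)$ for all $s\in(0,s_0]$.
We then set $\beta:=1/\log_2q$.
\end{definition}

Conditions of this type are known as positive increase in the theory of
regular variation~\cite{BGT87}. The case $\Gamma\equiv0$ is included.
The algorithm does not use $q$ or $s_0$.

\begin{lemma}[Sufficient conditions for growth]\label{lem:suff}
The growth condition holds in each of the following cases.

(a) $\Gamma(s)=O(s)$ as $s\downarrow0$.

(b) There are $\mu^{[i]}\geq0$ and $\lambda^{[i]}$ such that
$\mathcal L:=f+\sum_i\big((\mu^{[i]})^Tg^{[i]}+
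(\lambda^{[i]})^Th^{[i]}\big)\geq p^*$ on $X$, and there is $M$ such
that $\dist(x,X)\leq M\max_i\dist(x,X^{[i]})$ for all $x\in Z$.

(c) The problem is definable in a polynomially bounded o-minimal
structure.
\end{lemma}

\begin{IEEEproof}
(a) By concavity, $\Gamma(s)/s$ is non-increasing, so it has a finite
limit as $s\downarrow0$. If the limit is zero, then $\Gamma\equiv0$.
Otherwise $\Gamma(3s)/\Gamma(s)\to3$, and we take $q=3$.

(b) The point $x':=P_X[\bar x_s]$ satisfies $\|x'-\bar x_s\|\leq Ms$.
Since $\mathcal L$ is Lipschitz on bounded sets,
$p^*\leq\mathcal L(x')\leq\mathcal L(\bar x_s)+O(s)\leq p(s)+O(s)$. Thus
(a) applies.

(c) The function $\Gamma$ is definable. By
Proposition~\ref{pro:omin}(b), either it vanishes near zero, or
$\Gamma(s)/s^\gamma$ has a finite non-zero limit for some $\gamma$. In
the second case $\gamma>0$ by Lemma~\ref{lem:gain}, and any $q$ with
$q^\gamma>2$ will do.
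\end{IEEEproof}

\subsubsection{Level sets with two tolerances}

For $0\leq\delta\leq\epsilon$, consider the compact convex set
\begin{align*}
S(\delta,\epsilon):=\{x\in Z\mid c(x)\leq\epsilon,\
f(x)\leq p(\delta)+N\epsilon\}.
\end{align*}
It contains $\bar x_\delta$, shrinks as $\delta$ increases, and grows as
$\epsilon$ increases. If $\Gamma(\delta)>N\epsilon$, it contains no
optimal solution. Nevertheless, the next lemma shows that it comes close
to every optimal solution in $Z$ when the growth condition holds and
$\delta/\epsilon$ is small.

\begin{lemma}[Approximation of optimal solutions]\label{lem:key}
Let $0<\delta\leq\epsilon$ and
\begin{align*}
\theta=\theta(\delta,\epsilon):=
\frac{\Gamma(\delta)}{\Gamma(\epsilon)+N\epsilon}\in[0,1].
\end{align*}

(a) For every $x^*\in X^*\cap Z$, we have
$(1-\theta)x^*+\theta\bar x_\epsilon\in S(\delta,\epsilon)$.

(b) If the growth condition holds and $\epsilon\leq s_0$, then
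$\theta\leq2(\delta/\epsilon)^\beta$.
\end{lemma}

\begin{IEEEproof}
(a) By convexity, the point lies in $Z$, its violation is at most
$\theta\epsilon$, and its value is at most
\begin{align*}
p^*-\theta\Gamma(\epsilon)=p^*-\Gamma(\delta)+\theta N\epsilon
\leq p(\delta)+N\epsilon.
\end{align*}

(b) Let $j:=\lfloor\log_q(\epsilon/\delta)\rfloor$. Applying the growth
condition $j$ times gives
$\Gamma(\epsilon)\geq\Gamma(q^j\delta)\geq2^j\Gamma(\delta)$. Hence
$\theta\leq2^{-j}\leq2(\delta/\epsilon)^\beta$.
\end{IEEEproof}

\subsection{Distributed two-tolerance subgradient algorithm}

The DTTS algorithm proceeds in stages, and each stage consists of two
runs of one procedure. The first run estimates $p(\delta)$. The second
looks for the point of least norm in $S(\delta,\epsilon)$.

A \emph{run} has the following arguments: positive integers $K$ and
$\ell$, a tolerance $s>0$, and local targets
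$\tau^{[i]}\in\real\cup\{-\infty\}$. Its step-size is
$\alpha:=1/\sqrt K$. Agent $i$ stores a vector $w^{[i]}\in\real^n$ and
scalars $v^{[i]}$, $\rho^{[i]}$, $u^{[i]}$, whose initial values are
$0$, $0$, $0$, $1$. At every time $k$ of the run, each of these four
variables is mixed by the rule
\begin{align}
(\cdot)^{[i]}\leftarrow\sum_{j=1}^N a^i_j(k)\,(\cdot)^{[j]}.
\label{eq:mix}
\end{align}
The run is divided into iterations $t=0,\dots,K-1$ of $\ell+1$ time
steps each. The argument $t$ refers to the beginning of iteration $t$,
and the argument $K$ to the end of the run. In iteration $t$, agent $i$
acts as follows.

\begin{enumerate}
\item It computes
\begin{align*}
z^{[i]}(t):=P_Z\big[w^{[i]}(t)/u^{[i]}(t)\big],\qquad
\phi^{[i]}(t):=v^{[i]}(t)/u^{[i]}(t).
\end{align*}
Its \emph{flag} is $2$ if $c^{[i]}(z^{[i]}(t))>s$. Otherwise its flag is
$1$ if $\phi^{[i]}(t)>\tau^{[i]}+s$, and $0$ if not.

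\item During the first $\ell$ time steps, it forwards the largest flag
of this iteration that it has seen, including its own. The largest flag
seen after these steps is its \emph{mode}. It then sets
\begin{align*}
d^{[i]}(t):=\begin{cases}
\DD c^{[i]}(z^{[i]}(t)) & \text{in mode 2, if its own flag is 2},\\
0 & \text{in mode 2, otherwise},\\
\DD f^{[i]}(z^{[i]}(t)) & \text{in mode 1},\\
s\,z^{[i]}(t) & \text{in mode 0}.
\end{cases}
\end{align*}

\item Just before the last mixing step of the iteration, it adds
\begin{align*}
-\alpha d^{[i]}(t),\qquad
f^{[i]}(z^{[i]}(t))-f^{[i]}(z^{[i]}(t-1)),\qquad f^{[i]}(0)/K
\end{align*}
to $w^{[i]}$, $v^{[i]}$ and $\rho^{[i]}$, respectively. Here
$z^{[i]}(-1):=0$.
\end{enumerate}

\emph{Stage} $m=1,2,\dots$ uses $K=4^m$ and $\ell=\ell_m$ in both of its
runs.
\begin{itemize}
\item The first run has tolerance $\delta_m$ and targets $-\infty$.
Agent $i$ lets $\tau^{[i]}_m$ be the mean of $\phi^{[i]}(t)$ over its
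iterations in mode 1, and sets
$y^{[i]}_m:=N\big(\tau^{[i]}_m+\rho^{[i]}(K)/u^{[i]}(K)\big)$.
\item The second run has tolerance $\epsilon_m$ and targets
$\tau^{[i]}_m$. Agent $i$ lets $x^{[i]}_m$ be the mean of $z^{[i]}(t)$
over its iterations in mode 0.
\end{itemize}
An empty mean is taken to be zero. The estimates $x^{[i]}(k)$ and
$y^{[i]}(k)$ at time $k$ are the outputs of the last completed stage,
and are zero during the first stage.

Each agent stores $O(n)$ numbers. In one time step it sends $n+3$
numbers and a flag, and it computes at most one subgradient and one
projection onto each of $X^{[i]}$ and $Z$.

\begin{assumption}[Parameter assumption]\label{asm:par}
We have $\ell_m\geq NB$ for all large $m$. The positive sequences
$\epsilon_m$, $\delta_m/\epsilon_m$ and $2^{-m}/\delta_m$ tend to zero.
\end{assumption}

Let $\kappa_m\to+\infty$ be non-decreasing, with $1\leq\kappa_m\leq m$.
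The \emph{standard parameters}
\begin{align}
\ell_m=\lceil\kappa_m\rceil,\qquad \delta_m=\kappa_m2^{-m},\qquad
\epsilon_m=\kappa_m^22^{-m}\label{eq:std}
\end{align}
satisfy Assumption~\ref{asm:par} for every network. We call them
\emph{elementary} if $\kappa_m=\kappa(m)$, where $\kappa$ is the
identity or a finite iterate of $\sigma\mapsto1+\ln\sigma$.

Our main result is the following.

\begin{theorem}[Convergence properties of the DTTS algorithm]
\label{thm:main}
Apply the DTTS algorithm to problem~\eqref{eq:P} under
Assumptions~\ref{asm:solv}--\ref{asm:conn} and~\ref{asm:par}. The
following statements hold for all $i,j\in V$.

(a) There is $m_0$, depending only on $N$, $B$, $\underline a$, $L$ and
the parameter sequences, such that for all $m\geq m_0$,
\begin{align}
f(x^{[i]}_m)-p^*\leq2N\epsilon_m,\qquad c(x^{[i]}_m)\leq2\epsilon_m,
\qquad\|x^{[i]}_m-x^{[j]}_m\|\leq\epsilon_m.\label{eq:rate}
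\end{align}
Moreover, $\dist(x^{[i]}(k),X^*)\to0$ and $y^{[i]}(k)\to p^*$. With
standard parameters, if $m$ is the last stage completed at time $k$,
then
\begin{align}
\epsilon_m\leq 6\,\kappa_{\lfloor\log_4k\rfloor}^{5/2}\big/\sqrt{k}.
\label{eq:time}
\end{align}

(b) If the growth condition holds, and in particular if the data are
semialgebraic, then $\lim_{k\to+\infty}x^{[i]}(k)=\xo$. More precisely,
\begin{align}
\|x^{[i]}_m-\xo\|^2=O\big((\delta_m/\epsilon_m)^\beta
+2^{-m}/\epsilon_m+\Delta(2\epsilon_m)\big).\label{eq:dist}
\end{align}

(c) If the problem is definable in some o-minimal structure and the
parameters are elementary, then
$\lim_{k\to+\infty}x^{[i]}(k)=\tilde x$ for some $\tilde x\in X^*$. The
point $\tilde x$ does not depend on $i$, on the matrices $A(k)$, or on
the choice of subgradients.
\end{theorem}

\begin{remark}
Given any function $\omega(k)\geq1$ that tends to infinity, choose
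$\kappa_m:=\min\{m,\inf_{k\geq4^m}\omega(k)^{2/5}\}$. Then the three
bounds in~\eqref{eq:rate} are $O(\omega(k)/\sqrt k)$, with constants
independent of $n$. Even for one Lipschitz convex function on a ball,
$k$ subgradient evaluations leave a worst-case error of order
$1/\sqrt k$ when $n>k$; see~\cite{NY83}
and~\cite[Theorem~3.2.1]{Nesterov04}. Hence, with one subgradient per
agent and time step, the dependence on $k$ is optimal up to $\omega$. We
make no such claim about the dependence on the network.
\end{remark}

\begin{remark}
Theorem~4.2 of~\cite{ZM} assumes identical compact sets and Slater's
condition. Multipliers then exist (see the proof of Lemma~4.1 there),
so Lemma~\ref{lem:suff}(b) applies with $M=1$. The DTTS algorithm
therefore attains all the conclusions of that theorem, together with a
rate and an identified limit. For different sets, the constant $M$
exists whenever their relative interiors have a common
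point~\cite{BBL99}. Theorem~3.2 of~\cite{ZM} is discussed in
Section~\ref{sec:dlpds}.
\end{remark}

\section{Convergence analysis}

We analyze one run, then one stage, and finally let the stage index tend
to infinity. Assumptions~\ref{asm:solv}--\ref{asm:conn} hold throughout.

\subsection{Analysis of one stage}

Consider a run with $s\leq1$, so that $\|d^{[i]}(t)\|\leq L$. Let
$C_0\geq1$ be the constant of Proposition~\ref{pro:push}, and put
\begin{align*}
\eta:=5C_0^2L^2\alpha,\qquad \phi(x):=\frac{f(x)-f(0)}{N},\qquad
\pi(\cdot):=\frac{p(\cdot)-f(0)}{N}.
\end{align*}
Let $\hat w(t)$, $\hat v(t)$ and $\hat d(t)$ be the averages over the
agents of $w^{[i]}(t)$, $v^{[i]}(t)$ and $d^{[i]}(t)$, and let
$\hat z(t):=P_Z[\hat w(t)]$. Since~\eqref{eq:mix} preserves sums,
\begin{align}
\hat w(t+1)=\hat w(t)-\alpha\hat d(t),\qquad
\hat v(t)=\frac1N\sum_{i=1}^N
\big(f^{[i]}(z^{[i]}(t-1))-f^{[i]}(0)\big).\label{eq:avg}
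\end{align}

\begin{lemma}[Achieving consensus]\label{lem:cons}
For all $i\in V$ and $0\leq t<K$,
\begin{align*}
L\|z^{[i]}(t)-\hat z(t)\|\leq C_0L^2\alpha\leq\eta,\qquad
|\phi^{[i]}(t)-\phi(\hat z(t))|\leq\eta.
\end{align*}
\end{lemma}

\begin{IEEEproof}
The inputs to $w^{[i]}$ have norm at most $L\alpha$.
Proposition~\ref{pro:push} and the non-expansiveness of $P_Z$ give the
first estimate. By~\eqref{eq:avg}, $\hat z$ moves by at most $L\alpha$
per iteration. Therefore
\begin{align*}
\|z^{[i]}(t-1)-\hat z(t)\|\leq2C_0L\alpha,\qquad
\|z^{[i]}(t)-z^{[i]}(t-1)\|\leq3C_0L\alpha,
\end{align*}
where both left-hand sides vanish for $t=0$. The first inequality gives
$|\hat v(t)-\phi(\hat z(t))|\leq2C_0L^2\alpha$. The second bounds the
inputs to $v^{[i]}$ by $3C_0L^2\alpha$, so Proposition~\ref{pro:push}
gives $|\phi^{[i]}(t)-\hat v(t)|\leq3C_0^2L^2\alpha$. The sum of these
two errors is at most $\eta$.
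\end{IEEEproof}

For $\xi\in Z$, define
$G(t,\xi):=\frac1N\sum_{i=1}^N d^{[i]}(t)^T(z^{[i]}(t)-\xi)$.

\begin{lemma}[Basic iteration relation]\label{lem:basic}
Let $\xi\in Z$ and $T\subseteq\{0,\dots,K-1\}$. If $G(t,\xi)>\eta$ for
every iteration $t\notin T$, then $T$ is non-empty, and the mean of
$G(t,\xi)$ over $T$ is at most $\eta$.
\end{lemma}

\begin{IEEEproof}
We use the standard argument for dual averaging~\cite{Nesterov09}. The
function $\psi(w):=\max_{x\in Z}\{w^Tx-\frac12\|x\|^2\}$ vanishes at
zero, and its gradient is the $1$-Lipschitz map $P_Z$. Hence
\begin{align*}
\psi(\hat w(t+1))\leq\psi(\hat w(t))-\alpha\hat d(t)^T\hat z(t)
+\tfrac12\alpha^2L^2.
\end{align*}
Also, $\psi(\hat w(K))\geq-\alpha\sum_t\hat d(t)^T\xi-\frac12R^2$.
Summing over $t$ and using $K\alpha^2=1$ and $R\leq L$, we obtain
\begin{align*}
\frac1K\sum_{t=0}^{K-1}\hat d(t)^T(\hat z(t)-\xi)
\leq\frac{R^2}{2K\alpha}+\frac{\alpha L^2}{2}\leq L^2\alpha.
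\end{align*}
By Lemma~\ref{lem:cons}, the mean of $G(t,\xi)$ over all iterations is
at most $(1+C_0)L^2\alpha\leq\eta$. Thus not all terms exceed $\eta$,
and deleting terms that do keeps the mean at most $\eta$.
\end{IEEEproof}

If $\ell\geq NB$, then every flag reaches every agent by
Proposition~\ref{pro:push}. All agents then have the same mode, namely
the largest flag in the network.

\begin{lemma}[Progress in each mode]\label{lem:modes}
Let $\ell\geq NB$ and $\xi\in Z$.

(a) In mode 2, $G(t,\xi)>\eta$ provided that $c(\xi)\leq s-N\eta$.

(b) In mode 1, $G(t,\xi)\geq\phi(\hat z(t))-\phi(\xi)-\eta$.

(c) In mode 0,
$G(t,\xi)\geq\frac s2(\|\hat z(t)\|^2-\|\xi\|^2)-\eta$.

(d) In modes 0 and 1, $c(\hat z(t))\leq s+\eta$.
\end{lemma}

\begin{IEEEproof}
(a) At least one agent has flag 2. For every such agent,
\begin{align*}
d^{[i]}(t)^T(z^{[i]}(t)-\xi)\geq c^{[i]}(z^{[i]}(t))-c^{[i]}(\xi)
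>s-c(\xi)\geq N\eta.
\end{align*}
The other agents contribute zero.

(b) The subgradient inequality gives
$G(t,\xi)\geq\frac1N\sum_i\big(f^{[i]}(z^{[i]}(t))-f^{[i]}(\xi)\big)$.
Now apply Lemma~\ref{lem:cons}.

(c) Use $z^T(z-\xi)\geq\frac12(\|z\|^2-\|\xi\|^2)$ with $z=z^{[i]}(t)$,
together with $s\leq1$ and
$\|\hat z(t)\|^2-\|z^{[i]}(t)\|^2\leq2R\|\hat z(t)-z^{[i]}(t)\|
\leq2\eta$.

(d) In these modes, $c^{[i]}(z^{[i]}(t))\leq s$ for every $i$. Apply
Lemma~\ref{lem:cons} again.
\end{IEEEproof}

In stage $m$, both runs have $\alpha=2^{-m}$. Set
$e_m:=4N\eta=20NC_0^2L^22^{-m}$. By Assumption~\ref{asm:par}, there is
$m_0$ such that
\begin{align}
\ell_m\geq NB,\qquad 16e_m\leq\delta_m,\qquad
8\delta_m\leq\epsilon_m\leq1\qquad\text{for all }m\geq m_0.
\label{eq:m0}
\end{align}
This $m_0$ depends only on the quantities listed in
Theorem~\ref{thm:main}(a). For $m\geq m_0$, define
\begin{align*}
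S_m^-:=S(\delta_m+e_m,\epsilon_m-e_m),\qquad
S_m^+:=S(\delta_m-e_m,\epsilon_m+e_m).
\end{align*}
Then
\begin{align}
\emptyset\neq S(2\delta_m,\epsilon_m/2)\subseteq S_m^-\subseteq
S(\delta_m,\epsilon_m)\subseteq S_m^+.\label{eq:incl}
\end{align}

\begin{lemma}[Outcome of a stage]\label{lem:stage}
For each $m\geq m_0$, there is $\hat x_m\in S_m^+$ such that
\begin{align}
L\|x^{[i]}_m-\hat x_m\|&\leq e_m&&\text{for all }i\in V,
\label{eq:s1}\\
\|\hat x_m\|^2&\leq\|\xi\|^2+e_m/\epsilon_m
&&\text{for all }\xi\in S_m^-.\label{eq:s2}
\end{align}
Furthermore,
$|N\tau^{[i]}_m+f(0)-p^*|\leq\Gamma(2\delta_m)+e_m$ for all $i\in V$.
\end{lemma}

\begin{IEEEproof}
We drop the subscript $m$. In the first run, only modes 1 and 2 occur.
Let $T_1$ be the set of iterations in mode 1, and take
$\xi=\bar x_{\delta-N\eta}$. By Lemmas~\ref{lem:modes}(a)
and~\ref{lem:basic}, $T_1$ is non-empty and the mean of $G(t,\xi)$ over
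it is at most $\eta$. By Lemma~\ref{lem:modes}(b), the mean of
$\phi(\hat z(t))$ over $T_1$ is then at most
$\pi(\delta-N\eta)+2\eta$. On the other hand,
Lemma~\ref{lem:modes}(d) gives
$\phi(\hat z(t))\geq\pi(\delta+\eta)$ for $t\in T_1$. With
Lemma~\ref{lem:cons}, we conclude that
\begin{align}
\pi(\delta+\eta)-\eta\leq\tau^{[i]}\leq\pi(\delta-N\eta)+3\eta,
\qquad i\in V.\label{eq:tau}
\end{align}
Multiplying by $N$ and adding $f(0)$ proves the last assertion.

In the second run, let $T_0$ be the set of iterations in mode 0. Take
any $\xi\in S^-$. Since $e=4N\eta$ and $\pi$ is non-increasing,
\begin{align*}
c(\xi)\leq\epsilon-N\eta,\qquad
\phi(\xi)\leq\pi(\delta+\eta)+\epsilon-4\eta.
\end{align*}
In mode 2, Lemma~\ref{lem:modes}(a) gives $G(t,\xi)>\eta$. In mode 1,
some agent $j$ has $\phi^{[j]}(t)>\tau^{[j]}+\epsilon$. Then
Lemma~\ref{lem:cons} and~\eqref{eq:tau} give
\begin{align*}
\phi(\hat z(t))>\pi(\delta+\eta)+\epsilon-2\eta\geq\phi(\xi)+2\eta,
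\end{align*}
so that $G(t,\xi)>\eta$ by Lemma~\ref{lem:modes}(b). Consequently,
Lemmas~\ref{lem:basic} and~\ref{lem:modes}(c) show that $T_0$ is
non-empty and
\begin{align*}
\frac1{|T_0|}\sum_{t\in T_0}\|\hat z(t)\|^2
\leq\|\xi\|^2+\frac{4\eta}{\epsilon}.
\end{align*}
Let $\hat x$ be the mean of $\hat z(t)$ over $T_0$; it does not depend
on $\xi$. Convexity gives~\eqref{eq:s2}, and Lemma~\ref{lem:cons}
gives~\eqref{eq:s1}.

Finally, all flags are zero when $t\in T_0$. For such $t$, we have
$c(\hat z(t))\leq\epsilon+\eta$ and, by~\eqref{eq:tau},
\begin{align*}
\phi(\hat z(t))\leq\tau^{[1]}+\epsilon+\eta
\leq\pi(\delta-N\eta)+\epsilon+4\eta\leq\pi(\delta-e)+\epsilon+e.
\end{align*}
Thus $\hat z(t)\in S^+$ for all $t\in T_0$, and so $\hat x\in S^+$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof consists of four claims. We always take $m\geq m_0$.

\noindent\textbf{Claim 1:} Statement (a) holds.

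\begin{IEEEproof}
Since $\hat x_m\in S_m^+$ and $p(\cdot)\leq p^*$,
estimate~\eqref{eq:s1} yields
\begin{align*}
f(x^{[i]}_m)\leq p^*+N(\epsilon_m+2e_m),\quad
c(x^{[i]}_m)\leq\epsilon_m+2e_m,\quad
\|x^{[i]}_m-x^{[j]}_m\|\leq2e_m.
\end{align*}
With~\eqref{eq:m0}, this proves~\eqref{eq:rate}. As
$x^{[i]}_m\in Z$, we get
$\dist(x^{[i]}_m,X^*)\leq\Delta(2\epsilon_m)\to0$.

At the end of a run, the average of the $\rho^{[i]}$ is $f(0)/N$.
Proposition~\ref{pro:push} and Lemma~\ref{lem:stage} therefore give
\begin{align*}
|y^{[i]}_m-p^*|\leq\Gamma(2\delta_m)+e_m
+NC_04^{-m}\max_{j\in V}|f^{[j]}(0)|\longrightarrow0.
\end{align*}

Stage $m$ lasts $2\cdot4^m(\ell_m+1)$ time steps. For standard
parameters, $2\leq\ell_m+1\leq3\kappa_m$. If $m$ is the last stage
completed at time $k$, then
\begin{align*}
4^{m+1}\leq k\leq6\kappa_{m+1}\sum_{j=1}^{m+1}4^j
\leq32\,\kappa_{m+1}4^m.
\end{align*}
Hence $m+1\leq\log_4k$ and $2^{-m}\leq6\sqrt{\kappa_{m+1}/k}$, which
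gives~\eqref{eq:time}.
\end{IEEEproof}

\noindent\textbf{Claim 2:} With or without the growth condition,
\begin{align}
\|\hat x_m-\xo\|^2\leq R^2\theta(2\delta_m,\epsilon_m/2)
+e_m/\epsilon_m+2R\Delta(2\epsilon_m).\label{eq:general}
\end{align}
Consequently, statement (b) holds.

\begin{IEEEproof}
Let $\theta:=\theta(2\delta_m,\epsilon_m/2)$. By Lemma~\ref{lem:key}(a)
and~\eqref{eq:incl}, the point
$\xi:=(1-\theta)\xo+\theta\bar x_{\epsilon_m/2}$ belongs to $S_m^-$. By
convexity, $\|\xi\|^2\leq\|\xo\|^2+\theta R^2$. Thus~\eqref{eq:s2} gives
\begin{align*}
\|\hat x_m\|^2-\|\xo\|^2\leq\theta R^2+e_m/\epsilon_m.
\end{align*}
Let $x'$ be the projection of $\hat x_m$ onto $X^*\cap Z$. Since
$\hat x_m\in S_m^+$, we have $\|\hat x_m-x'\|\leq\Delta(2\epsilon_m)$.
Since $\xo$ is the projection of the origin onto $X^*$, we have
$(\xo)^T(x'-\xo)\geq0$. Therefore
\begin{align*}
\|\hat x_m-\xo\|^2
=\|\hat x_m\|^2-\|\xo\|^2-2(\xo)^T(\hat x_m-\xo)
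\leq\|\hat x_m\|^2-\|\xo\|^2+2R\Delta(2\epsilon_m),
\end{align*}
and~\eqref{eq:general} follows.

Under the growth condition, Lemma~\ref{lem:key}(b) gives
$\theta\leq2(4\delta_m/\epsilon_m)^\beta$ for large $m$. Also,
$\|x^{[i]}_m-\hat x_m\|^2\leq e_m^2\leq e_m/\epsilon_m$. This
proves~\eqref{eq:dist}. Its right-hand side tends to zero by
Assumption~\ref{asm:par} and Lemma~\ref{lem:gain}.
\end{IEEEproof}

\noindent\textbf{Claim 3:} Let the problem be definable in an o-minimal
structure, and put $\vartheta_m:=8e_m/\delta_m$. For all large $m$ and
every $x\in S_m^+$, there is $\xi\in S_m^-$ with
$\|\xi\|^2\leq\|x\|^2+\vartheta_mR^2$.

\begin{IEEEproof}
Let $H(s):=\Gamma(2s)-\Gamma(s)\geq0$. The set
$\{s>0\mid H(s/2)>2H(s)\}$ is definable. Hence, for some $s_1>0$, it
either contains $(0,s_1)$ or is disjoint from $(0,s_1)$. In the first
case, any $s\in(0,s_1)$ would satisfy $H(s/2)>0$ and
$H(2^{-j}s)\geq2^{j-1}H(s/2)\to+\infty$, contrary to
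Lemma~\ref{lem:gain}. Thus $H(s/2)\leq2H(s)$ on $(0,s_1)$.

Take $m$ with $\delta_m<s_1$, and drop the subscript. The slope of a
chord of a concave function does not increase when its endpoints move
to the right. Comparing the chords of $\Gamma$ over $[\delta/2,\delta]$
and $[\delta-e,\delta+e]$, we find
\begin{align}
p(\delta-e)-p(\delta+e)\leq\frac{4e}{\delta}H(\delta/2)
\leq\vartheta H(\delta)
\leq\vartheta\big(p(\delta-e)-p(2\delta)\big).\label{eq:chord}
\end{align}
By~\eqref{eq:m0}, $\vartheta\leq\frac12$ and
$\vartheta(\epsilon-2\delta)\geq2e$. Let
$\xi:=(1-\vartheta)x+\vartheta\bar x_{2\delta}\in Z$. Then
\begin{align*}
c(\xi)\leq(1-\vartheta)(\epsilon+e)+2\vartheta\delta
\leq\epsilon+e-\vartheta(\epsilon-2\delta)\leq\epsilon-e.
\end{align*}
This chain also shows that $(1-\vartheta)(\epsilon+e)\leq\epsilon-e$.
Together with~\eqref{eq:chord}, it gives
\begin{align*}
f(\xi)\leq(1-\vartheta)p(\delta-e)+\vartheta p(2\delta)
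+N(1-\vartheta)(\epsilon+e)\leq p(\delta+e)+N(\epsilon-e).
\end{align*}
Hence $\xi\in S^-$. The bound on $\|\xi\|^2$ follows from convexity.
\end{IEEEproof}

\noindent\textbf{Claim 4:} Statement (c) holds.

\begin{IEEEproof}
Let $\zeta(\delta,\epsilon)$ be the point of least norm in
$S(\delta,\epsilon)$. Write $\zeta_m:=\zeta(\delta_m,\epsilon_m)$, and
let $\zeta_m^+$ be the point of least norm in $S_m^+$. Apply Claim~3 to
$x=\zeta_m^+$. By~\eqref{eq:incl} and~\eqref{eq:s2}, for large $m$,
\begin{align*}
\|\zeta_m\|^2\leq\|\zeta_m^+\|^2+\vartheta_mR^2,\qquad
\|\hat x_m\|^2\leq\|\zeta_m^+\|^2+\vartheta_mR^2+e_m/\epsilon_m.
\end{align*}
Both $\zeta_m$ and $\hat x_m$ lie in $S_m^+$, and every $x\in S_m^+$
satisfies $\|x-\zeta_m^+\|^2\leq\|x\|^2-\|\zeta_m^+\|^2$. Since
$\vartheta_m\to0$ and $e_m/\epsilon_m\to0$, it follows
with~\eqref{eq:s1} that $\|x^{[i]}_m-\zeta_m\|\to0$.

By Proposition~\ref{pro:omin}(c), we may enlarge the structure so that
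the exponential function is definable. The curve
\begin{align*}
\sigma\mapsto\zeta\big(\kappa(\sigma)2^{-\sigma},
\kappa(\sigma)^22^{-\sigma}\big),\qquad\sigma\geq1,
\end{align*}
is then definable, and it takes values in $Z$. By
Proposition~\ref{pro:omin}(a), it has a limit $\tilde x$ at $+\infty$.
Thus $\zeta_m\to\tilde x$ and $x^{[i]}_m\to\tilde x$. Claim~1 shows that
$\tilde x\in X^*$. The curve is determined by the problem data, $R$ and
$\kappa$, and therefore so is its limit. This completes the proof of
Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Discussion}

\subsection{Discussion on the Lagrangian algorithm of~\cite{ZM}}
\label{sec:dlpds}

Suppose that a problem has several solutions, is not definable, and
fails the growth condition. Then Theorem~\ref{thm:main} gives the rate,
consensus and convergence to the optimal set, but not convergence to one
point. It also produces no multipliers.

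Theorem~3.2 of~\cite{ZM} asserts convergence to a primal-dual pair with
no regularity of the local sets, so its conclusion is not formally
contained in ours. However, that conclusion can fail for the iteration
studied there. Take $f^{[i]}(x)=-x$, $g(x)=x$, $X^{[i]}=[-1,1]$, and any
dual projection intervals that contain $1$ in their interiors. Slater's
condition holds, and the only saddle point is $(0,1)$. If the agents
start from a common state, then, while the projections are inactive,
\begin{align*}
x(k+1)=x(k)-\alpha(k)(\mu(k)-1),\qquad\mu(k+1)=\mu(k)+\alpha(k)x(k).
\end{align*}
Each step multiplies $x^2+(\mu-1)^2$ by $1+\alpha(k)^2$. The product of
these factors is finite for square-summable step-sizes. From a
sufficiently small positive initial distance, the projections therefore
remain inactive, and the distance to the saddle point never decreases.

\subsection{A polynomial rate for the estimates}

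Suppose that the problem is definable in a polynomially bounded
structure. Then $\Delta$ is definable, so Lemma~\ref{lem:gain} and
Proposition~\ref{pro:omin}(b) give $\Delta(s)=O(s^\gamma)$ for some
$\gamma>0$. Fix $r\in(0,\frac12)$ and choose $\ell_m=m$,
$\delta_m=2^{-(1-r)m}$ and $\epsilon_m=2^{-(1-2r)m}$. Each term
in~\eqref{eq:dist} decays geometrically in $m$, while $k=O(m4^m)$. Hence
$\|x^{[i]}(k)-\xo\|=O(k^{-\gamma'})$ for some $\gamma'>0$. The exponent
depends on the problem, but the tuning does not.

\subsection{The special case of a H\"older bound on the gain}

Suppose that we only know $\Gamma(s)=O(s^\gamma)$ for some unknown
$\gamma>0$. With $\ell_m=m$, $\delta_m=m2^{-m}$ and $\epsilon_m=1/m$, we
have $\theta(2\delta_m,\epsilon_m/2)\to0$. Then~\eqref{eq:general} gives
convergence to $\xo$, but the guaranteed residuals are only
$O(1/\ln k)$. This is the analogue of a slowly vanishing Tikhonov
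weight, and it uses only the term $N\epsilon$ in the denominator of
$\theta$. The near-optimal rate comes from the other term,
$\Gamma(\epsilon)$.

\section{Examples}

In both examples, $R=3$, all local sets equal $X$, and
$f^{[i]}(x)=-x_2/N$.

\subsection{A semialgebraic problem without multipliers}\label{sec:ex1}

Let $X=[1,2]\times[0,1]$ and
$g(x)=(|x_1|^\nu+|x_2|^\nu)^{1/\nu}-x_1$, where $\nu\geq2$ is an
integer. Then $X^*=[1,2]\times\{0\}$, $p^*=0$ and $\xo=(1,0)$. Slater's
condition fails because $g\geq0$. There is no multiplier either, because
$(f+\mu g)(1,x_2)=-x_2+O(x_2^\nu)$ is negative for small $x_2>0$.

On $X$, the inequality $g(x)\leq s$ is equivalent to
\begin{align*}
x_2\leq\big((x_1+s)^\nu-x_1^\nu\big)^{1/\nu}
=(\nu s)^{1/\nu}x_1^{1-1/\nu}(1+O(s)).
\end{align*}
Fix $r>0$, and let $x$ minimize the Tikhonov function
$f+s^r\|\cdot\|^2$ over this relaxed set. Comparison with the highest
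point of the set that has $x_1=2$ gives, for small $s$,
\begin{align*}
(\nu s)^{1/\nu}\big(2^{1-1/\nu}-x_1^{1-1/\nu}+O(s)\big)\leq5s^r.
\end{align*}
If $\nu>1/r$, the minimizers therefore tend to $(2,0)$, the solution of
\emph{largest} norm. No exponent $r$ selects $\xo$ for the whole family.
By Theorem~\ref{thm:main}(b), the DTTS algorithm with any standard
parameters converges to $(1,0)$ for every $\nu$.

\subsection{A definable problem without the growth condition}

Let $\chi(s):=1/\ln(1/s)$ and $\chi(0):=0$. This function is increasing
and concave on $[0,\frac1{10}]$. Take $h(x)=x_3$ and the compact convex
set
\begin{align*}
X=\big\{x\in\real^3\mid1\leq x_1\leq2,\ 0\leq x_3\leq\tfrac1{10},\
0\leq x_2\leq x_1\chi(x_3/x_1)\big\}.
\end{align*}
Then $X^*=[1,2]\times\{0\}\times\{0\}$ and $\xo=(1,0,0)$. Use standard
parameters, and let $m$ be large. The point
$(2,2\chi(\delta_m/4),\delta_m/2)$ shows that
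$p(\delta_m-e_m)\leq-2\chi(\delta_m/4)$. Since $\hat x_m\in S_m^+$, the
point $x':=P_X[\hat x_m]$ is within $2\epsilon_m$ of $\hat x_m$. It
satisfies $x'_3\leq4\epsilon_m$ and
\begin{align*}
2\chi(\delta_m/4)-(2N+2)\epsilon_m\leq x'_2\leq
x'_1\chi(4\epsilon_m).
\end{align*}
Both values of $\chi$ are asymptotic to $1/(m\ln2)$, while
$m\epsilon_m\to0$. Hence $x'_1\to2$, and the agents converge to
$(2,0,0)$. Thus the growth condition cannot be dropped from
Theorem~\ref{thm:main}(b), and the limit in Theorem~\ref{thm:main}(c)
can differ from $\xo$.

\section{Conclusion}

We have given a distributed algorithm for convex problems with private
inequality, equality and set constraints over unbalanced changing
networks. Its residuals decrease at a near-optimal rate with no
constraint qualification. With one elementary tuning, the agents
converge to the least-norm solution under a growth condition, which
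covers the usual regular problems and all semialgebraic ones, and to a
common solution on all o-minimal problems. We have not determined
whether the factor $\omega$ can be removed, and our constants are
exponential in $NB$.

\section{Appendix}

\subsection{Push-sum with bounded inputs}

The following is a variant of Lemma~1 in~\cite{NOl15}. We prove it for
general column-stochastic weights.

\begin{proposition}\label{pro:push}
Let Assumptions~\ref{asm:nd}--\ref{asm:conn} hold. A message that is
forwarded at every step reaches all agents within $NB$ steps. Moreover,
suppose that $w^{[i]}(k_0)=0$, $u^{[i]}(k_0)=1$ and
\begin{align*}
w^{[i]}(k+1)=\sum_{j=1}^Na^i_j(k)\big(w^{[j]}(k)+b^{[j]}(k)\big),\qquad
u^{[i]}(k+1)=\sum_{j=1}^Na^i_j(k)u^{[j]}(k),
\end{align*}
where $\|b^{[j]}(k)\|\leq\bar b$ for all $j$ and $k$. Then, with
$C_0:=N^2B\,\underline a^{-2NB}$,
\begin{align*}
\Big\|\frac{w^{[i]}(k)}{u^{[i]}(k)}-\frac1N\sum_{j=1}^Nw^{[j]}(k)\Big\|
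\leq C_0\bar b,\qquad i\in V,\ k\geq k_0.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Put $D:=NB$ and $\gamma:=\underline a^D$. In any $B$ consecutive steps,
some edge leaves each non-empty proper subset of $V$. The set of agents
reached by a message thus grows every $B$ steps until it is $V$. Since
the diagonal weights are positive, this also shows that all entries of a
product of $D$ consecutive matrices $A(k)$ are at least $\gamma$.

For $k_0\leq l<k$, let $\Phi(k,l):=A(k-1)\cdots A(l)$. Call the
difference between the largest and smallest entries of a row vector its
oscillation. Right multiplication by a column-stochastic matrix replaces
each entry by a convex combination of the entries, so it does not
increase the oscillation. If all entries of the matrix are at least
$\gamma$, the oscillation is multiplied by at most $1-\gamma$. Each row
of $\Phi(k,l)$ therefore has oscillation at most
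$(1-\gamma)^{\lfloor(k-l)/D\rfloor}$.

Since $\sum_ju^{[j]}(l)=N$, the number $u^{[i]}(k)/N$ is a convex
combination of the entries in row $i$ of $\Phi(k,l)$. Hence
\begin{align*}
\Big\|w^{[i]}(k)-\frac{u^{[i]}(k)}N\sum_{j=1}^Nw^{[j]}(k)\Big\|
=\Big\|\sum_{l=k_0}^{k-1}\sum_{j=1}^N
\Big(\Phi(k,l)_{ij}-\frac{u^{[i]}(k)}N\Big)b^{[j]}(l)\Big\|
\leq\frac{ND\bar b}{\gamma}.
\end{align*}
Finally, $u^{[i]}(k)\geq\gamma$. This follows from the diagonal weights
if $k-k_0<D$, and from the entries of $\Phi(k,k-D)$ otherwise. Division
by $u^{[i]}(k)$ finishes the proof.
\end{IEEEproof}

\subsection{Some properties of o-minimal structures}

Sets described by first-order formulas in definable sets and maps are
definable~\cite{DM96}. For a definable problem, this applies to $p$,
$\Gamma$, $\Delta$ and $\zeta$. We also use the following published
results.

\begin{proposition}\label{pro:omin}
Fix an o-minimal structure on the real field.

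(a) Every bounded definable map $[1,+\infty)\to\real^n$ has a limit at
$+\infty$ (by the monotonicity theorem, \cite[4.1]{DM96}).

(b) If the structure is polynomially bounded and $F:(0,1)\to\real$ is
definable, then either $F$ vanishes near zero, or $F(s)/s^\gamma$ has a
finite non-zero limit as $s\downarrow0$ for some $\gamma\in\real$
(Miller's growth dichotomy, \cite[4.12]{DM96}).

(c) The structure is contained in an o-minimal structure in which the
exponential function is definable~\cite{Speissegger99}.
\end{proposition}

\end{document}
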